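\documentclass[review]{elsarticle}

\usepackage{amssymb,amsmath,mathrsfs}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{The moments of the longest success run in Bernoulli trials obey no algebraic difference or differential equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $L_n$ be the length of the longest success run in $n$ independent identically distributed Bernoulli trials with success parameter $0<p<1$,
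where a run has length at least $k$ and is followed by a gap of $g$ trials.
The classical longest run is the case $k=g=1$.
We prove that the generating functions of the factorial moments of $L_n$ of positive order, together with all their derivatives,
are algebraically independent over the rational functions.
This holds jointly for all $(k,g,p)$, provided we take $k=1$ when $g=1$, where a change of $k$ only adds a rational function.
For fixed $(k,g,p)$, we also prove that a nonzero polynomial in $n$, $\ln n$ and these moments of $L_n,L_{n+1},\dots$
vanishes only on a set of $n$ of density zero.
In particular, neither the mean nor the variance satisfies a polynomial recurrence of fixed length, linear or nonlinear.
The main tool for the first result is an independence theorem for Lambert series whose parameter is a rational function of the base.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
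Consider $n$ independent identically distributed Bernoulli trials with success parameter $p=1-q\in(0,1)$.
In the Type II counting scheme of order $k$, a string of successes counts as one run if its length is $k$ or more.
The standard reference is the book by Balakrishnan and Koutras \cite{BK}.
The distribution of the longest run goes back to de Moivre \cite{deMoivre}, and Muselli \cite{Muselli} gave concise sums for it.

Dilworth and Mane \cite{DM} (`DM' below) studied runs which are followed by a gap of $g\ge1$ trials, as a model for a delay due to repair.
They obtained a recurrence and a generating function for the distribution of the length $L_n$ of the longest run.
They noted that the literature lacks formulas for the mean and variance of $L_n$, even for $g=1$, and they expressed the moments as multiple sums.
For $k=g=1$ their expression for the mean is
\begin{equation}\label{eq:DMmean}
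\mathbb{E}[L_n]=\sum_{t=1}^n\sum_{m=1}^{\lfloor (n+1)/(t+1)\rfloor}(-q)^{m-1}p^{mt}
\biggl[\binom{n-mt+1}{m}-p\binom{n-mt}{m}\biggr]\,.
\end{equation}
Their work suggests two questions.
Can such sums be evaluated, or at least be characterized by a recurrence of fixed length or by a differential equation?
And can the moments for $g>1$ be reduced to those for $g=1$, as DM did for the distribution of the number of runs?
We answer both questions in the negative, in the precise forms stated in Theorems \ref{thm:diff} and \ref{thm:rec}.

We first fix the definitions.
Read the trials from left to right, and follow each string of successes until it is ended by a failure or by trial $n$.
If its length is at least $k$, it is a success run.
In that case the failure which ends it and the next $g-1$ trials form the gap, and reading resumes after the gap.
Then $L_n$ is the greatest length of a success run, with $L_n=0$ if there is none.
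For $r\ge1$, the factorial moments and their generating functions are
\begin{equation}
F_{(r)}(n)=\mathbb{E}[L_n(L_n-1)\cdots(L_n-r+1)]\,,\qquad
M_r(z;k,g,p)=\sum_{n=0}^\infty F_{(r)}(n)z^n\,.
\end{equation}
We omit $(k,g,p)$ when it is fixed.
A family of functions is \emph{differentially independent} over a field
if the functions and their derivatives of all orders are algebraically independent over that field.

\begin{theorem}\label{thm:diff}
Let $r$ range over the positive integers, $p$ over $(0,1)$, and $(k,g)$ over the pair $(1,1)$ and all pairs with $k\ge1$, $g\ge2$.
The resulting family $M_r(z;k,g,p)$ is differentially independent over the field of meromorphic functions on $\CC$, and in particular over $\CC(z)$.
\end{theorem}

For the omitted pairs, $M_r(z;k,1,p)-M_r(z;1,1,p)$ is a rational function (Prop.~\ref{prop:lambert}).
Hence Theorem \ref{thm:diff} determines all the algebraic differential relations among the $M_r$.
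The generating function of the mean satisfies no algebraic differential equation, and no such equation links two different gaps.

\begin{theorem}\label{thm:rec}
Fix $k\ge1$, $g\ge1$ and $p\in(0,1)$.
Let $P$ be a nonzero polynomial with complex coefficients in $n$, $\ln n$ and finitely many of the quantities $F_{(r)}(n+i)$, where $r\ge1$ and $i\ge0$.
Then the set of $n$ at which $P$ vanishes has natural density zero.
\end{theorem}

It follows that the mean and variance have no finite expression in terms of $n$, exponentials and factorials
using arithmetic operations and indefinite sums and products (Corollary \ref{cor:closed}).
Definite sums such as eq.~\eqref{eq:DMmean}, where the summand also depends on $n$, lie outside that class.

\begin{remark}
For $g=1$, the asymptotics of the mean and variance, which contain small terms periodic in $\ln n$, are classical.
See Boyd \cite{Boyd}, Guibas and Odlyzko \cite{GO}, Gordon, Schilling and Waterman \cite{GSW}, and Knuth \cite{Knuth} for a closely related problem.
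\emph{Linear} equations with polynomial coefficients are excluded by a standard argument, since $M_r$ has infinitely many poles (see \cite{FS}).
We know of no earlier result on nonlinear equations, even for a fair coin with $k=g=1$.
\end{remark}

\begin{remark}
The model for Theorem \ref{thm:diff} is H\"older's theorem on the gamma function \cite{Holder}.
Its extensions, e.g.~by Klazar \cite{Klazar}, Hardouin and Singer \cite{HS} and Adamczewski, Dreyfus and Hardouin \cite{ADH},
start from a functional equation.
We have no such equation for $M_r$.
It is a Lambert series whose parameter and base both depend on $z$, so the parameter cannot be shifted while the base is held fixed.
The main step of our proof separates the two, at the boundary point $z=1/p$.
\end{remark}

The remaining sections are arranged as follows.
Sec.~\ref{sec:gf} writes $M_r$ as a Lambert series.
Sec.~\ref{sec:lam1} treats Lambert series with a fixed base, and Sec.~\ref{sec:lam2} treats those whose parameter depends on the base.
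Theorem \ref{thm:diff} is proved in Sec.~\ref{sec:mom1}, which also covers Markov dependent trials.
Theorem \ref{thm:rec} is proved in Sec.~\ref{sec:mom2}, by a different method, which also covers exponential generating functions.
Sec.~\ref{sec:conc} is a summary.

\section{Generating functions of the factorial moments}\label{sec:gf}
Let $f(n,t)=P(L_n\ge t)$ and $F(z,t)=\sum_n f(n,t)z^n$, and define
\begin{equation}\label{eq:D}
D(z)=1-z+qp^k(z^{k+1}-z^{k+g})=(1-z)\biggl(1+qp^k\sum_{i=1}^{g-1}z^{k+i}\biggr)\,.
\end{equation}
DM (\cite{DM}, Sec.~7) showed that
\begin{equation}\label{eq:F}
F(z,t)=\frac{1-pz}{1-z}\,\frac{(pz)^t}{D(z)+qz^g(pz)^t}\qquad(t\ge k)\,.
\end{equation}
We recall the reason.
The trials up to the moment when a run first attains length $t$ consist of a sequence of cycles followed by $t$ successes.
A cycle consists of $i<t$ successes and a failure, with $g-1$ further trials if $i\ge k$.
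Its generating function is
\begin{equation}\label{eq:cycle}
C_t(z)=q\sum_{i=0}^{k-1}p^iz^{i+1}+q\sum_{i=k}^{t-1}p^iz^{i+g}\,.
\end{equation}
Hence $(1-z)F(z,t)=(pz)^t/(1-C_t(z))$, which is eq.~\eqref{eq:F}.
For $1\le t<k$ we have $F(z,t)=F(z,k)$.

For a rational function $R(y)$ which is not a power of $y$, define the Lambert series
\begin{equation}
\Lambda_j(y;R)=\sum_{t=1}^\infty t^j\,\frac{R(y)y^t}{1-R(y)y^t}\qquad(j\ge0)\,.
\end{equation}
They are meromorphic in the disk $|y|<1$ with the poles of $R$ removed.

\begin{proposition}\label{prop:lambert}
Put $y=pz$ and $R(y)=-qz^g/D(z)$. There are rational functions $\rho_r$ such that
\begin{equation}\label{eq:Mr}
M_r(z)=\rho_r(z)-\frac{1-pz}{qz^g(1-z)}\sum_{t=1}^\infty r!\binom{t-1}{r-1}\frac{R(y)y^t}{1-R(y)y^t}\,.
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $R(1)=1$.
\item[(b)] $R$ has a simple pole at $y=p$ and no other pole on the positive real axis.
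\item[(c)] For fixed $p$, the quotient of the functions $R$ for two distinct pairs $(k,g)$ is not a power of $y$,
unless $g=1$ for both. For $g=1$, $R$ does not depend on $k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Summation by parts gives $F_{(r)}(n)=\sum_{t\ge1}r!\binom{t-1}{r-1}f(n,t)$.
Multiply by $z^n$, with $0<z<1$, sum over $n$ and use eq.~\eqref{eq:F}.
The terms with $t<k$ affect only $\rho_r$.
Part (a) follows from $D(1/p)=-qp^{-g}$, and (b) follows from eq.~\eqref{eq:D}.
Since $D(0)=1$, the quotient in (c) can be a power of $y$ only if the two polynomials $D$ are equal.
Finally, $D=1-z$ exactly when $g=1$, and otherwise $D$ determines $(k,g)$.
\end{proof}

The weight in eq.~\eqref{eq:Mr} is a polynomial in $t$ of degree $r-1$.
Hence $(M_1,\dots,M_r)$ and $(\Lambda_0,\dots,\Lambda_{r-1})$ are related by an invertible affine map over $\CC(z)$.

\begin{remark}
Theorem \ref{thm:diff} cannot be read off from the dominant singularity $z=1$.
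By Jacobi's triple product, $\Lambda_0-\sum_{t\ge0}R^{-1}y^t/(1-R^{-1}y^t)$ is a logarithmic derivative of a theta function,
and it does satisfy an algebraic differential equation.
The series which we subtracted is holomorphic at $z=1$.
\end{remark}

\section{Lambert series I}\label{sec:lam1}
For $a\ge0$, let $\chi_a(X)=\sum_{n\ge1}n^aX^n$.
This is a rational function whose only pole is at $X=1$, of order $a+1$.
For $a,j\ge0$, define
\begin{equation}\label{eq:H}
H_{a,j}(X,Q)=\sum_{m=1}^\infty m^j\chi_a(XQ^m)=\sum_{m,n\ge1}m^jn^aX^nQ^{mn}\,.
\end{equation}
The double series converges absolutely if $|Q|<1$ and $|XQ|<1$.
The coefficient of each power of $Q$ is a polynomial in $X$.
The next proof is the standard argument for sums in a difference field, cf.~Karr \cite{Karr} and Hardouin and Singer \cite{HS}.

\begin{proposition}\label{prop:holder}
Fix $Q\in(0,1)$ and nonzero complex numbers $c_1,\dots,c_N$ such that $c_i/c_{i'}$ is not an integer power of $Q$ for $i\ne i'$.
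Then the functions $x\mapsto H_{a,j}(c_ix,Q)$, for $1\le i\le N$ and $a,j\ge0$, are algebraically independent over $\CC(x)$.
\end{proposition}
\begin{proof}
Put $x=Q^\lambda$ and $\mathbb{K}=\CC(\lambda,x)$.
This is a field of rational functions in two variables, and $\lambda\mapsto\lambda+1$ acts on it by $\sigma u(\lambda,x)=u(\lambda+1,Qx)$.
Only the constants are fixed by $\sigma$.
Indeed, the sequences $n^aQ^{bn}$ are linearly independent, so no nonzero polynomial vanishes on an orbit $(\lambda+n,Q^nx)$ with $x\ne0$.

The meromorphic functions
\[
h_{i,a,j}(\lambda)=\sum_{m=1}^\infty(\lambda+m)^j\chi_a(c_iQ^{\lambda+m})
\]
are obtained from the given ones by an invertible triangular map over $\CC[\lambda]$.
It therefore suffices to prove that they are algebraically independent over $\mathbb{K}$.
With $\alpha=(i,a,j)$, they satisfy
\[
h_\alpha(\lambda+1)=h_\alpha(\lambda)+b_\alpha\,,\qquad b_\alpha=-(\lambda+1)^j\chi_a(c_iQx)\in\mathbb{K}\,.
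\]

Suppose they are dependent, and take a minimal dependent subfamily.
Its ideal of relations is prime of height one, so it is generated by one polynomial $P(Y)$, of degree $d\ge1$.
Normalize $P$ so that one coefficient of degree $d$ equals $1$.
The polynomial $(\sigma P)(Y+b)$ is also a relation, with the same degree and normalization, so it equals $P(Y)$.
Let $P_d$ and $P_{d-1}$ be the homogeneous parts of $P$ of degrees $d$ and $d-1$.
Comparing these parts, we find that $P_d$ has constant coefficients and that
\[
\sum_\alpha b_\alpha\,\frac{\partial P_d}{\partial Y_\alpha}=P_{d-1}-\sigma P_{d-1}\,.
\]
Take the coefficient of a monomial which occurs in some $\partial P_d/\partial Y_\alpha$.
We obtain $u\in\mathbb{K}$ and constants $\gamma_{i,a,j}$, not all zero, with
\begin{equation}\label{eq:telescope}
\sum_{i,a,j}\gamma_{i,a,j}(\lambda+1)^j\chi_a(c_iQx)=u(\lambda+1,Qx)-u(\lambda,x)\,.
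\end{equation}

Regard both sides as rational functions of $x$ over $\CC(\lambda)$.
Fix $i$ and consider the points $x=Q^m/c_i$, for $m\in\ZZ$.
The left side has at most one pole among them, at $m=-1$.
Suppose $u$ has poles among them, with least index $m_1$ and greatest index $m_2$.
Then the right side has poles at both $m_1-1$ and $m_2$, which is impossible.
Hence neither side has a pole at any of these points.
The poles of the $\chi_a$ have distinct orders, so $\sum_j\gamma_{i,a,j}(\lambda+1)^j=0$ for every $i$ and $a$.
Then all the $\gamma_{i,a,j}$ vanish, a contradiction.
\end{proof}

\section{Lambert series II}\label{sec:lam2}
\subsection{General remarks}
Let $\mathscr{M}$ be the field of germs of meromorphic functions at $y=1$.
A relation over $\mathscr{M}$ is understood to hold at the points of the unit disk near $y=1$.

\begin{theorem}\label{thm:lambert}
Let $R_1,\dots,R_N$ be rational functions with the following properties.
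\begin{enumerate}
\item[(a)] $R_i(1)=1$ for all $i$.
\item[(b)] At some point $y_0\in\CC\setminus\{0\}$, all the $R_i$ have the same order $\nu\ne0$ (a zero or a pole).
\item[(c)] For $i\ne i'$, the quotient $R_i/R_{i'}$ is not an integer power of $y$.
\end{enumerate}
Then the functions $\Lambda_j(y;R_i)$, for $1\le i\le N$ and $j\ge0$, are differentially independent over $\mathscr{M}$.
\end{theorem}

\begin{remark}
For $N=1$, the hypotheses say that $R(1)=1$ and that $R$ is not a power of $y$.
The second condition cannot be dropped.
For $R=1$, the series $1-24\Lambda_1$ is the Eisenstein series of weight $2$, which satisfies an algebraic differential equation (Ramanujan \cite{Ramanujan}).
\end{remark}

We write $\ee(v)=e^{2\pi\ii v}$ and $\phi(v)=\ee(v)/(1-\ee(v))$.
The function $\phi$ has a simple pole with residue $-1/(2\pi\ii)$ at each integer, and
\begin{equation}\label{eq:phibound}
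|\phi(v)|\le C\,\frac{\min(1,e^{-2\pi\im v})}{\min(1,\operatorname{dist}(v,\ZZ))}\,.
\end{equation}
Here and below, $C$ denotes a constant which may change from line to line.

\subsection{Transformation formula}
Formulas of the following kind are known from the theory of the double sine function and the quantum dilogarithm
(Shintani \cite{Shintani}, Faddeev \cite{Faddeev}).
See Bettin and Conrey \cite{BC} for the case $s=0$.
We give a proof, because we need a bound in a sector of opening greater than $\pi$.

\begin{lemma}\label{lem:transform}
Fix $j\ge0$, $s_0>0$ and an integer $t_0\ge3s_0+4$. Let
\[
\Sigma=\Bigl\{0<|\tau|<\frac1{2t_0},\ |\arg\tau|<\frac{3\pi}4\Bigr\}\,,\qquad
\Sigma'=\Bigl\{\tau\in\Sigma:\ \frac\pi4\le\arg\tau\le\frac\pi2\Bigr\}\,.
\]
There is a function $J_j(s,\tau)$, holomorphic for $|s|<s_0$ and $\tau\in\Sigma$, with $|J_j|\le C/|\tau|$, such that for $\tau\in\Sigma'$
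\begin{equation}\label{eq:transform}
\tau\sum_{t=t_0}^\infty\bigl[v^j\phi(v)\bigr]_{v=(s+t)\tau}=J_j(s,\tau)+\sum_{m=1}^\infty m^j\phi(s-m/\tau)\,.
\end{equation}
\end{lemma}
\begin{proof}
Let $\theta=\arg\tau$, so that $\cos(\theta/2)>1/3$.
Let $\Gamma_\theta$ be the line $t=t_0-\frac12+\ii e^{-\ii\theta/2}x$, where $x$ runs from $+\infty$ to $-\infty$. Define
\begin{equation}
J_j(s,\tau)=\tau\int_{\Gamma_\theta}v^j\phi(v)\phi(-t)\,dt\,,\qquad v=(s+t)\tau\,.
\end{equation}
The poles of the integrand lie among the integers and the points $t=m/\tau-s$, for $m\in\ZZ$.
The signed distance of a point $t$ from $\Gamma_\theta$ is $\delta(t)=\re[(t-t_0+\frac12)e^{\ii\theta/2}]$.
For an integer $t$ we have $|\delta(t)|>1/6$, and $\delta(t)>0$ exactly when $t\ge t_0$. Also
\[
\delta(m/\tau-s)=\bigl(m/|\tau|-t_0+\tfrac12\bigr)\cos(\theta/2)-\re(se^{\ii\theta/2})\,,
\]
which is greater than $1$ for $m\ge1$ and less than $-1$ for $m\le0$.
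On $\Gamma_\theta$ we therefore have $\operatorname{dist}(v,\ZZ)\ge|\tau|$.
Moreover $\im v=x|\tau|\cos(\theta/2)+O(1)$ and $\im t=x\cos(\theta/2)$.
By eq.~\eqref{eq:phibound}, the integrand is bounded by
\[
C|\tau|^{-1}(1+|x\tau|)^je^{-2|x\tau|}\,.
\]
The decay comes from $\phi(v)$ for $x>0$ and from $\phi(-t)$ for $x<0$.
This gives $|J_j|\le C/|\tau|$.
A small rotation of $\Gamma_\theta$ about $t_0-\frac12$ crosses no pole and preserves the exponential decay.
Hence the contour may be held fixed locally in $(s,\tau)$, and $J_j$ is holomorphic.

Now fix $\tau\in\Sigma'$ and close the contour in the half-plane $\delta(t)>0$.
Use large semicircles which stay a fixed distance from the poles.
The factor $\phi(v)$ decays exponentially in the directions $-\theta/2\le\arg t\le(\pi-\theta)/2$,
and $\phi(-t)$ does so in the directions $-(\pi+\theta)/2\le\arg t\le-\theta/2$.
Both factors are bounded on the semicircles, so the integrals over them tend to zero.
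The points $m/\tau-s$ with $m\ge1$ have negative imaginary part, so all the enclosed poles are simple.
The integers $t\ge t_0$ contribute the left side of eq.~\eqref{eq:transform} to $J_j$,
and the point $m/\tau-s$ contributes $-m^j\phi(s-m/\tau)$.
\end{proof}

Let $\mathscr{O}$ be the ring of functions which, for small $|\tau|$, are holomorphic in $\Sigma$ and bounded by a power of $1/|\tau|$.
The next lemma is a form of Watson's classical uniqueness theorem.

\begin{lemma}\label{lem:watson}
If $c\in\mathscr{O}$ and $c(\tau)=O(e^{-1/|\tau|})$ as $\tau\to0$ in $\Sigma'$, then $c=0$.
\end{lemma}
\begin{proof}
After multiplication by a power of $\tau$, we may assume $|c|\le1$.
The function $h(\zeta)=c(\zeta^{-3/2})$ is holomorphic on a half-plane $\re\zeta\ge\zeta_0$.
It is $O(\exp(-|\zeta|^{3/2}))$ on the ray $\arg(\zeta-\zeta_0)=-\pi/4$.
For any $A>0$, the function $h(\zeta)e^{A(\zeta-\zeta_0)}$ is of exponential type and is bounded on this ray and on the line $\re\zeta=\zeta_0$.
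The ray divides the half-plane into two sectors of opening less than $\pi$.
By the Phragm\'en--Lindel\"of principle the function is bounded in both.
Hence it is bounded in the half-plane by its supremum on the boundary line, which is at most $1$.
Letting $A\to\infty$ gives $h=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lambert}}
Put $y=\ee(\tau)$ and identify $\mathscr{M}$ with the meromorphic germs at $\tau=0$, so that $\mathscr{M}\subset\mathscr{O}$.
We may differentiate with respect to $\tau$ in place of $y$.
By (a), we can write
\begin{equation}
R_i(y)=\ee(u_i(\tau))\,,\qquad u_i(\tau)=\tau s_i(\tau)\,,\qquad X_i(\tau)=\ee(s_i(\tau))\,,
\end{equation}
where $s_i$ is holomorphic at $0$.
Choose $s_0$ such that $|s_i(\tau)|<s_0-1$ near $0$ for all $i$, and take $t_0$ as in Lemma \ref{lem:transform}.
We discard the terms of $\Lambda_j$ with $t<t_0$, since they belong to $\mathscr{M}$.

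\medskip\noindent
\textbf{Step I: removal of the derivatives.}
Let $\psi_{a,j}(v)=(d/dv)^a[v^j\phi(v)]$ and
\[
E_{i,a,j}(\tau)=\sum_{t=t_0}^\infty\psi_{a,j}(u_i(\tau)+t\tau)\,.
\]
Put $v=u_i(\tau)+t\tau$.
The derivative of order $b$ of $t^j\phi(v)$ with respect to $\tau$ is $t^j(t+u_i')^b\phi^{(b)}(v)$,
plus lower derivatives of $\phi$ multiplied by polynomials in $t$ over $\mathscr{M}$.
Substitute $t=v/\tau-s_i(\tau)$ and sum over $t$. This gives
\[
\frac{d^b}{d\tau^b}\Lambda_j(y;R_i)=\tau^{-j-b}E_{i,b,j+b}+\cdots\,,
\]
where the dots denote a finite $\mathscr{M}$-linear combination of the $E_{i,a,j'}$ with $(a,j')$ lexicographically less than $(b,j+b)$.
These linear forms in the $E$'s have distinct leading terms, so they are linearly independent.
It therefore suffices to prove that the $E_{i,a,j}$ are algebraically independent over $\mathscr{M}$.
Suppose they are not.

\medskip\noindent
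\textbf{Step II: separation of the parameter from the base.}
Differentiate eq.~\eqref{eq:transform} $a$ times with respect to $s$, and then set $s=s_i(\tau)$.
For small $\tau\in\Sigma'$ we obtain
\begin{equation}
\tau^{a+1}E_{i,a,j}(\tau)=(\partial_s^aJ_j)(s_i(\tau),\tau)+(2\pi\ii)^aH_{a,j}\bigl(X_i(\tau),\ee(-1/\tau)\bigr)\,.
\end{equation}
The first term on the right belongs to $\mathscr{O}$, by Cauchy's estimate.
This is an invertible affine substitution over $\mathscr{O}$.
Hence there is a nonzero polynomial $P(\tau;Y)$ with coefficients in $\mathscr{O}$ such that
\[
\Phi(\tau,Q)=P\bigl(\tau;(H_{a,j}(X_i(\tau),Q))_{i,a,j}\bigr)
\]
vanishes when $\tau\in\Sigma'$ is small and $Q=\ee(-1/\tau)$.

We claim that $\Phi$ vanishes for independent values of $\tau$ and $Q$.
The $X_i$ are bounded.
Hence there is $Q_0>0$ such that $\Phi$ is holomorphic and $O(|\tau|^{-C})$ for small $\tau\in\Sigma$ and $|Q|\le Q_0$.
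Write $\Phi=\sum_{l\ge0}\Phi_l(\tau)Q^l$.
Then $\Phi_l\in\mathscr{O}$ and $|\Phi_l|\le C|\tau|^{-C}Q_0^{-l}$.
Suppose $\Phi_l$ is the first coefficient which is not identically zero.
In $\Sigma'$ we have $|\ee(-1/\tau)|\le e^{-4/|\tau|}$, and so
\[
\Phi_l(\tau)=-\sum_{l'>l}\Phi_{l'}(\tau)\,\ee(-1/\tau)^{l'-l}=O(e^{-1/|\tau|})\,.
\]
This contradicts Lemma \ref{lem:watson} and proves the claim.

\medskip\noindent
\textbf{Step III: continuation around $y_0$.}
Consider the finitely many monomials which occur in $P$.
For $X=(X_1,\dots,X_N)\in\CC^N$, evaluate them at $Y_{i,a,j}=H_{a,j}(X_i,Q)$.
Let $Z$ be the set of $X$ for which the resulting power series in $Q$ are linearly dependent over $\CC$.
Their coefficients form a matrix with one column for each monomial, whose entries are polynomials in $X$.
The set $Z$ is the common zero set of the maximal minors of this matrix, so it is algebraic.

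By Step II, the vector $X(\tau)$ lies in $Z$ for all small $\tau\in\Sigma$ at which $P(\tau;\cdot)\ne0$.
Hence every analytic continuation of $X(\tau)$ lies in $Z$.
If $X_i$ and $X_{i'}$ were identical, then $s_i-s_{i'}$ would be a constant integer, contrary to (c).
We may therefore fix a small nonreal $\tau_1$ such that the numbers $c_i=X_i(\tau_1)$ are distinct.

Choose $\tau_0$ with $\ee(\tau_0)=y_0$.
Consider a loop which runs from $\tau_1$ to a point near $\tau_0$, goes once around $\tau_0$, and returns by the same path.
Let it avoid $0$ and all zeros and poles of the functions $R_i(\ee(\tau))$.
By (b), continuation along this loop adds $\nu$ to every $u_i$.
It thus multiplies every $X_i(\tau_1)$ by the same number $\ee(\nu/\tau_1)$, whose modulus is not $1$.
Repeating the loop, we find that $Z$ contains infinitely many points of the line $\{(c_1x,\dots,c_Nx):x\in\CC\}$.
Hence $Z$ contains the whole line.

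\medskip\noindent
\textbf{Step IV: conclusion.}
On this line the maximal minors vanish identically in $x$, so the columns of the matrix are linearly dependent over $\CC(x)$.
Thus there is a nonzero polynomial $P_1$ with complex coefficients such that
\[
P_1\bigl(x;(H_{a,j}(c_ix,Q))_{i,a,j}\bigr)=0
\]
as a power series in $Q$.
By absolute convergence, this holds for every $Q\in(0,1)$ and all small $x$.
Since the $c_i$ are distinct and nonzero, all but countably many $Q\in(0,1)$ satisfy the hypothesis of Prop.~\ref{prop:holder}.
This contradiction proves the theorem. \qed

\section{Moments of longest success run I}\label{sec:mom1}
\begin{proof}[Proof of Theorem \ref{thm:diff}]
First fix $p$.
By Prop.~\ref{prop:lambert}, the functions $R$ for any finite set of the admitted pairs $(k,g)$ satisfy the hypotheses of Theorem \ref{thm:lambert},
with $y_0=p$ and $\nu=-1$.
By eq.~\eqref{eq:Mr}, the $M_r(z;k,g,p)$ for this $p$ are differentially independent over the meromorphic germs at $z=1/p$.

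Now suppose that there is a relation with coefficients meromorphic on $\CC$.
Choose one which involves the fewest values of the success parameter, and let $p$ be the largest of these values.
Write the relation as a polynomial in the functions with parameter $p$ and their derivatives.
Its coefficients are built from functions with parameters $p'<p$, and by minimality they are not all identically zero.
By eq.~\eqref{eq:Mr}, they are meromorphic in a disk of radius greater than $1/p$ with finitely many points removed.
By Prop.~\ref{prop:lambert}(b), the point $1/p$ is not one of those removed.
Continuing the relation inside $|z|<1/p$ toward $z=1/p$ contradicts the first paragraph.
\end{proof}

Theorem \ref{thm:lambert} also applies to dependent trials.

\begin{corollary}
Let the trials form a two-state Markov chain with any initial distribution.
Suppose a success has probability $p\in(0,1)$ after a success and $p'\in(0,1)$ after a failure, and let $k=g=1$.
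Then $M_1,M_2,\dots$ are differentially independent over $\CC(z)$.
\end{corollary}
\begin{proof}
Let $A(z)$ be the generating function of the time of the first success, which is rational.
The time from the last success of one run to the first success of the next has generating function $B(z)=p'z^2/(1-(1-p')z)$.
With $y=pz$, the decomposition into runs gives
\[
(1-z)F(z,t)=\frac{A(z)y^{t-1}}{1-qB(z)(1-y^{t-1})/(1-y)}
=-\frac{(1-y)A(z)}{qB(z)}\,\frac{R(y)y^t}{1-R(y)y^t}\,,
\]
where
\[
R(y)=-\frac{qp'z}{p(1-z)(1-(p-p')z)}\,.
\]
Then $R(1)=1$ and $R$ has a pole at $y=p$. Apply Theorem \ref{thm:lambert} with $N=1$.
\end{proof}

\section{Moments of longest success run II}\label{sec:mom2}
\subsection{General remarks}
We return to independent trials and fix $(k,g,p)$.
We first show that suitably scaled differences of the moments approach periodic functions of $\ln n$.
We then show that these periodic functions are algebraically independent.
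Define
\begin{equation}
\kappa=-\frac{q}{D'(1)}=\frac{q}{1+qp^k(g-1)}\,,\qquad
\ell=\frac{\ln(\kappa n)}{\ln(1/p)}\,,\qquad \xi_t=p^{t-\ell}=\kappa np^t\,.
\end{equation}
Let $\Delta f(n,t)=f(n+1,t)-f(n,t)$.
Let $\epsilon_{b,t}=1$ if $b=0$ and $t\ge1$, and $\epsilon_{b,t}=0$ otherwise.
For $j,b\ge0$, put
\begin{align}
U_{j,b}(n)&=(-n)^b\sum_{t=1}^\infty(t-\ell)^j\Delta^bf(n,t)\,,\\
S_{j,b}(\ell)&=\sum_{t\in\ZZ}(t-\ell)^j\bigl(\epsilon_{b,t}-\xi_t^be^{-\xi_t}\bigr)\,.
\end{align}
The $S_{j,b}$ are real analytic functions of $\ell$.
For $b\ge1$ they have period $1$, while $S_{j,0}(\ell+1)=S_{j,0}(\ell)+(-\ell)^j$.
Hence there are polynomials $\beta_{j,b}$, equal to zero for $b\ge1$, such that
\begin{equation}
G_{j,b}(\ell)=S_{j,b}(\ell)+\beta_{j,b}(\ell)
\end{equation}
has period $1$.

\subsection{Differences of the moments for large $n$}
The next proof uses the dominant pole of $F(z,t)$, as in \cite{Knuth} and \cite{GO}.

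\begin{lemma}\label{lem:asym}
For all $j,b\ge0$, we have $U_{j,b}(n)=S_{j,b}(\ell)+O(n^{-1}\ln n)$.
\end{lemma}
\begin{proof}
We have $D(z)=(1-pz)(1-C_\infty(z))$, where $C_\infty$ is given by eq.~\eqref{eq:cycle} with $t=\infty$.
This is a probability generating function in which $z$ has a positive coefficient.
Hence the only zero of $D$ in $|z|\le1$ is the simple zero $z=1$.
Choose $\rho\in(1,1/p)$ such that $D$ has no other zero in $|z|\le\rho$.

By Rouch\'e's theorem, for all $t$ at least some $t_1\ge k$, the polynomial $D_t(z)=D(z)+qz^g(pz)^t$ has exactly one zero $z_t$ in this disk.
Also $|D_t|$ is bounded below on $|z|=\rho$, uniformly in $t\ge t_1$.
Since $|z-1|\le C|D(z)|$ in the disk, we have $z_t-1=O((p\rho)^t)$.
Then $z_t^t$ is bounded, so $z_t-1=O(p^t)$, and the equation $D_t(z_t)=0$ gives
\begin{equation}\label{eq:zt}
z_t=1+\kappa p^t(1+O(tp^t))\,.
\end{equation}
Apply the residue theorem to $F(z,t)z^{-n-1}$ in the disk. For $n\ge0$ and $t\ge t_1$,
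\begin{equation}\label{eq:fnt}
f(n,t)=1-A_tz_t^{-n}+O\bigl((p\rho)^t\rho^{-n}\bigr)\,,
\end{equation}
where
\[
A_t=\frac{(1-pz_t)(pz_t)^t}{z_t(1-z_t)D_t'(z_t)}=1+O(tp^t)\,.
\]
The operator $\Delta$ multiplies $z_t^{-n}$ by $z_t^{-1}-1$.
If $t_1$ is large enough, eq.~\eqref{eq:zt} therefore gives
\[
(-n)^b\Delta^b(A_tz_t^{-n})=\xi_t^be^{-\xi_t}+O\bigl(tp^t(1+\xi_t)^{b+1}e^{-\xi_t/2}\bigr)
=\xi_t^be^{-\xi_t}+O\Bigl(\frac tn\,\xi_te^{-\xi_t/4}\Bigr)\,.
\]
For each $j$, the sum $\sum_{t\in\ZZ}|t-\ell|^j\xi_te^{-\xi_t/4}$ is continuous and periodic in $\ell$, hence bounded.
Since $t\le\ell+|t-\ell|$, these errors contribute $O(n^{-1}\ln n)$ in total.
The total contribution of the errors in eq.~\eqref{eq:fnt} is exponentially small in $n$.
For $1\le t<t_1$, the quantity $1-f(n,t)\le1-f(n,t_1)$ is exponentially small,
and so is $\sum_{t<t_1}|t-\ell|^j\xi_t^be^{-\xi_t}$.
\end{proof}

\begin{remark}
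Take $j=b=0$ and $\beta_{0,0}=-\ell$. Then $\mathbb{E}[L_n]=\ell+G_{0,0}(\ell)+O(n^{-1}\ln n)$.
For $g=1$ this is the classical expansion.
For $g>1$, DM obtained the leading term $\ln n/\ln(1/p)$.
\end{remark}

\subsection{Independence of the periodic terms}
We use the sparseness of the set of powers of $p$.
The idea is in the spirit of the gap theorems of Ostrowski \cite{Ostrowski} and Lipshitz and Rubel \cite{LR}.

\begin{lemma}\label{lem:unique}
For each $d\ge1$ there is $T\ge1$ with the following property.
Let $t_1,\dots,t_d$ be integers with $t_{i+1}-t_i\ge T$ for $1\le i<d$.
Then, up to the order of the terms, $p^{t_1}+\dots+p^{t_d}$ has no other representation as a sum of at most $d$ integer powers of $p$.
\end{lemma}
\begin{proof}
Otherwise there is a sequence of counterexamples $\sum_{i\le d}p^{t_i}=\sum_{i\le d'}p^{t_i'}$, with $d'\le d$, in which all $t_{i+1}-t_i\to\infty$.
Pass to a subsequence in which $d'$ is fixed and the difference of any two exponents either is constant or tends to $\pm\infty$.
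Group the exponents into classes with constant differences.

Divide the equation by a term from the class with the smallest exponents, and take the limit.
The terms of this class balance in the limit.
Their ratios are constant, so they balance exactly.
Remove them and repeat. It follows that every class balances separately.
All the terms are positive, so every class contains an exponent from each side.
No class contains two of the $t_i$, so there are $d$ classes.
Since $d'\le d$, each class contains exactly one exponent from each side, and these two are equal.
The two representations therefore coincide, a contradiction.
\end{proof}

\begin{proposition}\label{prop:periodic}
The functions $G_{j,b}$, for $j,b\ge0$, are algebraically independent over $\CC$.
\end{proposition}
\begin{proof}
For $\re w>0$, define
\[
K_{j,b}(w)=\sum_{t\in\ZZ}t^j\bigl(p^{bt}e^{-wp^t}-\epsilon_{b,t}\bigr)\,,\qquad\text{so that}\qquad K_{j,b}'=-K_{j,b+1}\,.
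\]
First take a finite set of pairs $(j,b)$ with $b\ge1$.
The corresponding functions form a vector $K(w)=\sum_t\mathbf{v}_te^{-wp^t}$, where $\mathbf{v}_t=(t^jp^{bt})_{j,b}$.
Suppose $P(K(w))=0$, where $P$ has complex coefficients and degree $d\ge1$.
Expansion gives an absolutely convergent series $\sum_\omega c_\omega e^{-\omega w}=0$, where $\omega$ runs over the sums of at most $d$ powers of $p$.
Multiplying by $e^{\omega w}$ and averaging along a vertical line shows that every $c_\omega$ is zero.

Let $\mathcal{B}$ be the symmetric $d$-linear form associated with the part of $P$ of degree $d$.
For $\omega=p^{t_1}+\dots+p^{t_d}$ as in Lemma \ref{lem:unique},
\[
0=c_\omega=d!\,\mathcal{B}(\mathbf{v}_{t_1},\dots,\mathbf{v}_{t_d})\,.
\]
The sequences $t^jp^{bt}$ are linearly independent on every half-line.
Hence the vectors $\mathbf{v}_t$ with $t$ beyond any given bound span the whole space.
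We may thus replace $\mathbf{v}_{t_d}$ by an arbitrary vector, then $\mathbf{v}_{t_{d-1}}$, and so on.
This gives $\mathcal{B}=0$, a contradiction.
Hence $K_{0,1},\dots,K_{J,1}$ are differentially independent over $\CC$, for every $J$.

We now use two standard facts (Kolchin \cite{Kolchin}, Chap.~II).
Differential transcendence degree is additive in towers of differential fields,
and $m$ generators of an extension of differential transcendence degree $m$ are differentially independent.
The field $\CC(w,\ln w)$ has differential transcendence degree zero over $\CC$.
The differential field generated over it by $K_{0,0},\dots,K_{J,0}$ contains $K_{0,1},\dots,K_{J,1}$, so it has degree $J+1$.
Hence all the $K_{j,b}$, including those with $b=0$, are algebraically independent over $\CC(w,\ln w)$.

Finally, with $w=p^{-\ell}$,
\[
G_{j,b}(\ell)=\beta_{j,b}(\ell)-w^b\sum_{i=0}^j\binom ji(-\ell)^{j-i}K_{i,b}(w)\,.
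\]
This is an invertible affine substitution over $\CC(w,\ln w)$, and the result follows.
\end{proof}

\subsection{Recurrences and closed formulas}
\begin{proof}[Proof of Theorem \ref{thm:rec}]
Suppose $P$ involves only $F_{(r)}(n+i)$ with $1\le r\le J+1$ and $0\le i\le B$.
Let $V(n)$ be the vector with entries $U_{j,b}(n)+\beta_{j,b}(\ell)$, for $0\le j\le J$ and $0\le b\le B$.
It is obtained from those moments by an invertible affine map over $\CC[n,n^{-1},\ell]$.
Hence the given expression equals a finite sum
\[
\sum_{a,c}n^a\ell^cP_{a,c}(V(n))\,,
\]
where the polynomials $P_{a,c}$ have complex coefficients and are not all zero.
Let $(a,c)$ be lexicographically largest with $P_{a,c}\ne0$.
By Lemma \ref{lem:asym}, the expression equals
\begin{equation}\label{eq:lead}
n^a\ell^c\bigl(h(\ell)+o(1)\bigr)\,,\qquad h=P_{a,c}\bigl((G_{j,b})_{j,b}\bigr)\,.
\end{equation}
The function $h$ is analytic on the real line and has period $1$.
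By Prop.~\ref{prop:periodic} it is not identically zero, so it has finitely many zeros modulo $1$.

Let $0<\varepsilon<1$.
If $n$ is large and the expression vanishes, then $\ell$ lies within $\varepsilon$ of a zero of $h$.
Such $n$ lie in intervals $[xp^{\varepsilon},xp^{-\varepsilon}]$, where $x$ runs over finitely many geometric progressions with ratio $1/p$.
The number of such $n\le N$ is $O(\varepsilon N+\ln N)$.
Let $N\to\infty$ and then $\varepsilon\to0$.
\end{proof}

To state the consequence for closed formulas, we use the following class (cf.~Cadilhac et al.~\cite{Cadilhac}).
A sequence $u(n)$ is \emph{rational recursive} if there are a sequence of vectors $x(n)\in\CC^m$, a rational map $\Psi$ and a rational function $\Psi_0$ such that
\[
x(n+1)=\Psi(x(n))\,,\qquad u(n)=\Psi_0(x(n))
\]
for all large $n$, with no denominator vanishing.
The class contains $n$, $\alpha^n$, $n!$ and every solution of a linear recurrence with polynomial coefficients.
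It is closed under addition, multiplication and division by an eventually nonzero member.
It is also closed under the formation of $\sum_{i\le n}u(i)$ and $\prod_{i\le n}u(i)$, each of which adds one coordinate to $x(n)$.

\begin{corollary}\label{cor:closed}
Fix $(k,g,p)$, and let $u(n)$ be a nonconstant polynomial, with constant coefficients, in $F_{(1)}(n),F_{(2)}(n),\dots$.
Examples are the mean, the variance and every higher cumulant of $L_n$.
Then $u$ is not rational recursive, nor is its restriction to any infinite arithmetic progression.
\end{corollary}
\begin{proof}
Suppose the restriction to a progression with step $a$ is rational recursive, with vectors in $\CC^m$.
On this progression, $u(n),u(n+a),\dots,u(n+ma)$ are the values of $m+1$ fixed rational functions of $m$ variables.
Hence they satisfy a nonzero polynomial relation for all large $n$ in the progression.
They are nonconstant polynomials in disjoint sets of the quantities $F_{(r)}(n+i)$, so the relation is a nonzero polynomial in these quantities.
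It holds on a set of positive density, contrary to Theorem \ref{thm:rec}.
\end{proof}

\begin{corollary}
For fixed $(k,g,p)$, the exponential generating functions $\widehat M_r(w)=\sum_nF_{(r)}(n)w^n/n!$, for $r\ge1$,
are differentially independent over $\CC(w)$.
\end{corollary}
\begin{proof}
The transform $u(n)\mapsto e^{-w}\sum_nu(n)w^n/n!$ sends $\Delta$ to $d/dw$ and $z_t^{-n}$ to $\exp(-w(1-z_t^{-1}))$.
It sends exponentially small sequences to functions which are exponentially small as $w\to+\infty$.
By eq.~\eqref{eq:zt}, $1-z_t^{-1}=\kappa p^t(1+O(tp^t))$.
Apply the transform to eq.~\eqref{eq:fnt} and its differences.
The proof of Lemma \ref{lem:asym} then goes through with the real variable $w$ in place of $n$.
Hence eq.~\eqref{eq:lead}, with $w$ in place of $n$, holds for every nonzero polynomial in $w$ and the derivatives of the $e^{-w}\widehat M_r(w)$.
Such a polynomial cannot vanish identically.
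Since $e^w$ satisfies a differential equation over $\CC$, the facts quoted from \cite{Kolchin} allow us to remove the factor $e^{-w}$.
\end{proof}

\section{Conclusion}\label{sec:conc}
We studied the moments of the longest Type II success run with a gap, starting from the generating function of Dilworth and Mane \cite{DM}.
In Sec.~\ref{sec:mom1} we showed that their generating functions are differentially independent, jointly in $(r,k,g,p)$,
apart from the rational dependence on $k$ when $g=1$.
The proof rests on Theorem \ref{thm:lambert}, which also applies to two-state Markov dependent trials with $k=g=1$.
In Sec.~\ref{sec:mom2} we showed, for fixed $(k,g,p)$, that any polynomial recurrence among the moments fails for all $n$ outside a set of density zero.
Thus no algebraic recurrence of fixed length, and no rational recursive formula, can replace the sums in \cite{DM} for the mean and variance.
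We have not determined the recurrences which involve several triples $(k,g,p)$ at once.

\end{document}
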